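# The Randomness Needed for Safe Online Convex Optimization with Unknown Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex optimization (OCO) over a known set needs no randomness. We determine, up to logarithmic factors, how much it needs when the player must also obey unknown linear constraints that are observed with noise. Against an adversary that sees past actions, a safe player with $k$ random bits has minimax regret
$$\tilde\Theta\Big(\min\Big\{(dT)^{2/3},\ \ d\sqrt T+\frac{d^{3/2}T}{\sqrt{k+1}}\Big\}\Big)$$
in dimension $d\ge2$ over $T\ge d^2$ rounds. Thus no deterministic algorithm has $\sqrt T$ regret, and the optimal rate $d\sqrt T$ takes about $d$ fresh bits per round. For strongly convex costs, the deterministic exponent is $3/5$. If the adversary sees the current action, randomness does not help. If the adversary is oblivious, a deterministic player achieves $\sqrt T$ regret by extracting bits from the constraint noise.

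## 1 Introduction

In OCO, a player repeatedly picks an action $x_t$ and pays a convex cost $f_t(x_t)$. Online gradient descent (Zinkevich, 2003) is deterministic and has the optimal regret $O(\sqrt T)$, even if the adversary looks at $x_t$ before choosing $f_t$. Neither randomization nor the order of moves affects the rate.

Now require $Ax_t\le b$ in every round, where $A$ is unknown and only a noisy value of $Ax_t$ is revealed. Chaudhary and Kalathil (2022) obtained regret $\tilde O(dT^{2/3})$ for this problem. Hutchinson, Chen and Alizadeh (2024) improved this to $\tilde O(d\sqrt T)$ with their algorithm OSOCO, and to $\tilde O(d^{3/2}\sqrt T)$ with an efficient version. Both versions randomize, because they learn over a nonconvex outer approximation of the feasible set.

The costs and the true feasible set are still convex, however. The mean of a safe distribution is safe, and costs no more than a sample does on average. It is therefore natural to ask whether the randomization is necessary, and if so, how much of it. We prove the following, where constants other than $d$ and $T$ are suppressed.

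- **Randomness is necessary.** The minimax regret of deterministic players is $\tilde\Theta((dT)^{2/3})$ for convex costs and $\tilde\Theta(d^{4/5}T^{3/5})$ for strongly convex costs. The same rates hold for all players if the adversary sees the current action.
- **The whole trade-off can be determined** (Theorems 1 and 2, Corollary 1). The first $d^{5/3}T^{2/3}$ bits bring no improvement. The regret then falls as $d^{3/2}T/\sqrt k$ until $k\approx dT$.
- **Both rates of OSOCO lie on this curve.** The rate $d\sqrt T$ is optimal among all players. The rate $d^{3/2}\sqrt T$ is optimal among players that sample from polynomially many candidates per round (Proposition 1).
- **An adaptive adversary is essential to these bounds.** Against costs fixed in advance, a deterministic player has regret $\tilde O(d^{3/2}\sqrt T)$ under every admissible noise process (Theorem 3).

For convex costs, the dependence on the horizon is summarized below.

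| The adversary sees | no actions | past actions | the current action |
|---|---|---|---|
| Deterministic player | $T^{1/2}$ | $T^{2/3}$ | $T^{2/3}$ |
| Unlimited randomness | $T^{1/2}$ | $T^{1/2}$ | $T^{2/3}$ |

### 1.1 Overview

Section 2 defines the model. Section 3 gives an algorithm that rations its bits, and Section 4 states its guarantee and the matching lower bound. Section 5 treats short candidate lists, and Section 6 treats oblivious adversaries. The proofs are in the appendices.

### 1.2 Related work

**OCO with Unknown Constraints.** The closest work is Hutchinson et al. (2024), from which we take the model, the phases, the scaling step and their analysis (Lemma 1). Sridharan and Yoo (2024) also reach $\sqrt T$ regret by sampling optimistic actions and scaling them. Aggarwal (2026) proves lower bounds for noisy constraints when no strictly feasible action is known, and those bounds do not distinguish deterministic from randomized players. We know of no earlier lower bound with exponent above $1/2$ in the present model.

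**Bounded Randomness.** Neyman and Okada (2000) and Gossner and Vieille (2002) study repeated games with an entropy budget. Gossner and Tomala (2007) track hidden entropy under imperfect monitoring. Our use of the entropy chain rule comes from this literature. Separations between deterministic and randomized learners are familiar for discrete actions, as in expert advice (Cesa-Bianchi and Lugosi, 2006) and apple tasting (Chase and Mehalel, 2024). In those problems the player cannot play the mean of its distribution. Here it can, and randomness is needed only to explore cheaply.

**Bandits and Partial Monitoring.** For unlimited randomness, our lower bound is an analogue of the $d\sqrt T$ bound for linear bandits (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010). The exponent $2/3$ is typical of problems in which information must be paid for (Bartók et al., 2014).

**Randomness Extraction.** Section 6 reads bits from the exits of a martingale, as Beigi et al. (2017) do, and expands them with limited independence (Bellare and Rompel, 1994). The additional point is that the constraint becomes known whenever the extraction stalls.

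### 1.3 Notation

We write $\|x\|_M^2=x^\top Mx$, and vector inequalities are coordinatewise. Entropy $H$ is measured in bits, while $\mathrm{KL}$ and mutual information $I$ are measured in nats. The letters $c,C,c_i,C_i$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in the problem parameters and the inverse failure probability.

## 2 Problem Setup

In round $t\in[T]$, the player chooses $x_t\in\mathcal X\subset\mathbb R^d$. It then observes the function $f_t$ and the vector $y_t=Ax_t+\epsilon_t$, where $A\in\mathbb R^{n\times d}$ is unknown. With $\mathcal Y=\{x\in\mathcal X:Ax\le b\}$, the regret is
$$R_T=\sum_t f_t(x_t)-\min_{x\in\mathcal Y}\sum_t f_t(x).$$
We use the assumptions of Hutchinson et al. (2024), with optional strong convexity. The player knows $T$, $\mathcal X$, $b$ and the constants below.

**Assumption 1 (Action set and constraints).** $\mathcal X$ is closed and convex, contains $0$, and lies within distance $D/2$ of $0$. The rows of $A$ have norm at most $S$, and $b_{\min}:=\min_i b_i>0$.

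**Assumption 2 (Costs).** Each $f_t$ is differentiable and $\mu$-strongly convex, with $\|\nabla f_t\|\le G$ on $\mathcal X$. Here $0\le\mu\le G/D$.

**Assumption 3 (Noise).** Given the past and $x_t$, each coordinate of $\epsilon_t$ has mean zero and is $\rho$-subgaussian, where $\rho>0$.

We use the dimensionless quantities
$$\sigma=\rho/b_{\min},\qquad \Gamma=\sigma d,\qquad \bar\mu=\mu D/G.$$
Negative powers of $\bar\mu$ are infinite when $\mu=0$.

The adversary is *oblivious* if the costs are fixed in advance. It is *adaptive* if $f_t$ is a function of $x_1,\dots,x_{t-1}$, which is the model of Hutchinson et al. (2024). It is *reactive* if $f_t$ may also depend on $x_t$. None of these adversaries sees the feedback $y_t$.

**Definition 1 (Bit budget).** In round $t$, the player draws a private symbol $\omega_t$ from a distribution $\pi_t$ determined by its earlier symbols and observations. The action $x_t$ is a function of these and of $\omega_t$. The player *uses $k$ bits* if each $\pi_t$ has finite support and $\mathbb E\sum_tH(\pi_t)\le k$ on every instance. The value $k=\infty$ imposes no restriction.

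This covers a seed of length $k$, coins tossed on demand, and sampling from a list. Deterministic players have $k=0$. We call a player *safe* if, on every instance, all its actions are feasible with probability at least $1-1/T$.

## 3 Algorithm

Our algorithm forms safe candidates as OSOCO does. It plays their mean unless the candidates are uncertain enough to be worth exploring.

### 3.1 Details on Rationed OSOCO

Fix $\delta\in(0,1/3)$, and set
$$\lambda=\rho^2/S^2,\qquad L=d\ln(e+TD^2/\lambda),\qquad \beta=\rho\big(1+\sqrt{L+2\ln(n/\delta)}\big).$$
Let $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$. Each phase freezes a matrix $\bar V$ and an estimate $\hat A$, which define
$$\mathcal Y(a)=\{x\in\mathcal X:\hat Ax-a\beta\|x\|_{\bar V^{-1}}\mathbf 1\le b\}.$$
The pessimistic set is $\mathcal Y(-1)$ and the optimistic set is $\mathcal Y(1)$. A subroutine $\mathcal A$ proposes points of $\mathcal Y(\alpha)$ for some $\alpha\ge1$. The *width* of a point in round $t$ is
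$$w_t(x)=\min\{1,\ (1+\alpha)\beta\|x\|_{\bar V^{-1}}/b_{\min}\}.$$

> **Algorithm 1: Rationed OSOCO.** The inputs are $\mathcal A$, a threshold $\Delta$, and either Rule D or Rule R with a ration $J$. In round $t$:
>
> 1. If $t=1$ or $\det V_t>2\det\bar V$, begin a phase. Set $\bar V=V_t$ and $\hat A=(\sum_{s<t}y_sx_s^\top)V_t^{-1}$, and restart $\mathcal A$.
> 2. Obtain a list $(\tilde x_{t,i})_i$ from $\mathcal A$.
> 3. Let $x_{t,i}=\gamma_{t,i}\tilde x_{t,i}$, where $\gamma_{t,i}\in[0,1]$ is maximal subject to $x_{t,i}\in\mathcal Y(-1)$. Let $\bar x_t$ be the mean of these candidates.
> 4. **Rule D (deterministic).** Let $\phi_{t,i}=w_t(x_{t,i})-\frac{\bar\mu}{2D^2}\|x_{t,i}-\bar x_t\|^2$. If $\max_i\phi_{t,i}>\Delta$, play a maximizing candidate. Otherwise play $\bar x_t$.
>
>    **Rule R (randomized).** Let $\bar w_t$ be the mean width of the candidates. If $\bar w_t>\Delta$ and fewer than $J$ draws have been made, play a uniformly drawn candidate. Otherwise play $\bar x_t$.
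> 5. Observe $f_t$ and $y_t$, and pass $f_t$ to $\mathcal A$.

### 3.2 Requirements of the Subroutine $\mathcal A$

**Definition 2 (List algorithm).** An $(\alpha,B,C_{\mathcal A})$-list algorithm deterministically maps the past costs of a phase to $2^B$ points of $\mathcal Y(\alpha)$, with repetitions allowed. Write $\tilde f_t=2^{-B}\sum_if_t(\tilde x_{t,i})$. For all costs, all $s\le T$ and all $x\in\mathcal Y(1)$, the sum of $\tilde f_t-f_t(x)$ over the first $s$ rounds of the phase must be at most $C_{\mathcal A}\sqrt s$.

Hedge with a decreasing learning rate has regret $O(\sqrt{s\ln M})$ at every time $s$, for $M$ experts and losses in an interval of length one (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Choose $B=\lceil\log_2(MT)\rceil$ and round its weights to multiples of $2^{-B}$. This changes them by at most $1/T$ in total variation and turns them into a list.

Apply this to a $(D/T)$-net of $\mathcal Y(1)$, which needs at most $(1+T)^d$ points. The result is the *net algorithm*, with
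$$\alpha=1,\qquad B=O(d\ln T),\qquad C_{\mathcal A}=O(GD\sqrt{d\ln T}).$$
It is not computationally efficient. Section 5 gives an efficient alternative.

## 4 Analysis

### 4.1 Upper Bounds

Define
$$Q=2L\max\{1,\ 2(1+\alpha)^2\beta^2/b_{\min}^2\}+\ln(1/\delta)=\tilde O(d+\alpha^2\Gamma^2).$$

**Theorem 1.** Run Algorithm 1 in either of the following ways.

(a) Use Rule D with $\Delta=\min\{(Q/T)^{1/3},\ \bar\mu^{-1/5}(Q/T)^{2/5}\}$. This uses no bits, and the adversary may be reactive.

(b) For $k\ge B$, use Rule R with $J=\min\{T,\lfloor k/B\rfloor\}$ and $\Delta=\sqrt{2Q/J}$. This tosses at most $k$ fair coins, and the adversary may be adaptive.

With probability at least $1-3\delta$, every action is feasible and
$$R_T\le C_{\mathcal A}\sqrt{3LT}+4GD\,\Delta T.$$

The proof (Appendix A) starts from the following properties of OSOCO's candidates.

**Lemma 1 (Safe candidates).**

(i) There are at most $3L$ phases. Moreover, we always have
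$$f_t(x_{t,i})\le f_t(\tilde x_{t,i})+GD\,w_t(x_{t,i}),\qquad \sum_tw_t(x_t)^2\le Q-\ln(1/\delta).$$

(ii) With probability at least $1-\delta$, all candidates and their means are feasible, and $\sum_t(\tilde f_t-f_t(x))\le C_{\mathcal A}\sqrt{3LT}$ for every $x\in\mathcal Y$.

Playing the mean loses at most $GD\Delta$, and only $O(Q/\Delta^2)$ rounds call for anything else. Rule D pays for those rounds with regret, while Rule R pays for them with bits.

### 4.2 Lower Bound

For $k\in[0,\infty]$, define
$$\Delta_k=\min\left\{1,\ \frac{\sigma}{\sqrt{\ln T}},\ \Big(\frac{\Gamma^2}{T}\Big)^{1/3},\ \bar\mu^{-1/5}\Big(\frac{\Gamma^2}{T}\Big)^{2/5},\ \Gamma\max\Big\{\frac1{\sqrt T},\sqrt{\frac{d}{(k+1)\ln T}}\Big\}\right\}.$$

**Theorem 2.** Let $d\ge2$, $n=1$, $T\ge3$, $S\ge9b/D$ and $\sigma\ge T^{-1/2}$. For each $k$, there is an action set on which every player using $k$ bits has an instance with an adaptive adversary such that
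$$\mathbb E\Big[R_T+\frac{GD}{36\,b}\sum_t(Ax_t-b)\Big]\ge c\,GD\,\Delta_kT.\tag{1}$$
With a reactive adversary, (1) holds with $\Delta_0$ for every player.

On these instances, the second term of (1) contributes at most $GD/18$ for a safe player. It is nonpositive for a player that is feasible in expectation. The bound also shows that tolerating $O(\sqrt T)$ cumulative violation does not restore $\sqrt T$ regret for deterministic players.

The proof (Appendix B) hides a small tilt $\theta$ in a constraint $z\le1+\theta^\top u$. The player learns $\theta$ only by playing $u$ away from zero. The first lemma shows that such play must be paid for with cost or with entropy.

**Lemma 2 (Price of exploration).** Let $\tau\in(0,1]$ and $\psi(u)=\|u\|(\|u\|+\tau)$. Let $p$ be a finitely supported distribution on the unit ball, with mean $\bar u$. Call an atom $u$ *light* if $p(u)\le1/2$. Set $g=\bar u/\|\bar u\|$, or $g=0$ if $\bar u=0$, and define
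$$K=\Big\{v:\ u^\top v\le\tau\|u\|\sqrt{\log_2(1/p(u))}\ \text{ for all light }u\Big\},\qquad h(v)=g^\top v+\tfrac12\operatorname{dist}(v,K)^2.$$
Then $h$ is convex and differentiable, $\|\nabla h\|\le2$ on the unit ball, $\mathbb E_ph\ge0$, and
$$\mathbb E_p\psi\le72\big(\mathbb E_ph+\tau^2H(p)\big).$$

We will take $\tau^2\approx1/d$. The set $K$ then cuts off the player's likely actions, yet almost always contains the comparator, which points in a direction the player has not learned. One bit therefore buys only about $1/d$ units of exploration.

There is one more obstacle. The adversary does not see $y_t$, so a deterministic player can use the noise as a private coin. The noise must hide $\theta$ while supplying less entropy than the player spends to obtain it.

**Lemma 3 (Low-entropy noise).** For each $s\in[1/T,1]$, there are distributions $P_{s,\nu}$, indexed by $|\nu|\le c_1\sigma s/\sqrt{\ln T}$, on a common three-point set such that:

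1. $P_{s,\nu}$ has mean $\nu$ and is $\sigma$-subgaussian after centering.
2. Each of its three probabilities is positive and affine in $\nu$.
3. $\mathrm{KL}(P_{s,\nu}\|P_{s,\nu'})\le C_1(\nu-\nu')^2/(\sigma^2s)$.
4. Every mixture of these distributions over $\nu$ has entropy at most $s/144$.

This noise is needed only because the feedback is private. If the adversary also sees past feedback, (1) holds with independent Gaussian noise. For $k=\mu=0$, the costs can be taken to be linear. Both variants are proved in Appendix B.6.

### 4.3 The Minimax Regret

Let $\mathcal R_T(k)$ be the least worst-case expected regret of a safe player using $k$ bits against adaptive adversaries, maximized over $\mathcal X$ and $b$ with the given constants.

**Corollary 1.** Let $d\ge2$, $\sigma\ge1$, $S\ge9b_{\min}/D$ and $T\ge C$. Then
$$\mathcal R_T(k)=\tilde\Theta\left(GD\min\Big\{T,\ \ (\Gamma T)^{2/3},\ \ \frac{\Gamma^{4/5}T^{3/5}}{\bar\mu^{1/5}},\ \ \Gamma\sqrt T+\Gamma T\sqrt{\frac d{k+1}}\Big\}\right).$$
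Against reactive adversaries, the minimax regret for every $k$ is given by the same formula without its last entry.

## 5 An Efficient Version

The HedgeDescent subroutine of Hutchinson et al. (2024), which builds on Cassel et al. (2022), uses the $2d$ convex sets
$$\{x\in\mathcal X:\hat Ax\pm\sqrt d\,\beta(\bar V^{-1/2}x)_l\mathbf 1\le b\},\qquad l\in[d].$$
Their union lies between $\mathcal Y(1)$ and $\mathcal Y(\sqrt d)$. Run online gradient descent on each set, with regret $O(GD\sqrt s)$, and combine the iterates by Hedge as in Section 3.2. This gives a list algorithm with
$$\alpha=\sqrt d,\qquad B=\lceil\log_2(2dT)\rceil,\qquad C_{\mathcal A}=O(GD\sqrt{\ln(2d)}).$$
It stores $2d$ weighted points and makes $2d$ projections per round. Theorem 1 applies with $Q=\tilde O(d+d\Gamma^2)$, so unrationed sampling has regret $\tilde O(GD\sigma d^{3/2}\sqrt T)$ when $\sigma\ge1$. No better choice of polynomially many candidates removes the extra factor $\sqrt d$.

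**Proposition 1.** Under the conditions of Corollary 1, let $\mu=0$ and $T\ge\sigma^2d^5$. Suppose that the only randomization of a safe player is one draw per round from at most $M$ candidates. The candidates and their weights may depend arbitrarily on the history. Then, on some action set and instance,
$$\mathbb E R_T\ge c\,GD\,\sigma d^{3/2}\sqrt{\frac{T}{\ln T\,\log_2(2M)}}-\frac{GD}{18}.$$

This is not a bound on running time, since an efficient algorithm may sample from an exponentially large support.

## 6 Extension to Oblivious Adversaries

**Theorem 3.** For every $\delta\in(0,1/4)$, there is a deterministic player with the following guarantee. For every fixed cost sequence and every noise process satisfying Assumption 3, with probability at least $1-4\delta$, all its actions are feasible and
$$R_T=\tilde O\Big(GD\big(d+\sqrt d\,\Gamma+\Gamma SD/b_{\min}\big)\sqrt T\Big).$$

Against fixed costs, a short seed is enough to run a phase. The player tries to extract this seed by repeating a safe action. The noise may be asymmetric, depend on the history, or vanish, so the attempt can fail. The next lemma shows that a failure is also useful.

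**Lemma 4 (A seed or an estimate).** Let $Y_s=\nu+e_s$ for $s\le2h$, where $\nu$ is unknown and the $e_s$ are conditionally centered and $\rho$-subgaussian. Fix an integer $\Lambda\ge1$ and $\delta'\in(0,1/2)$. There is a deterministic procedure that returns either a string in $\{\pm1\}^\Lambda$ or the sample mean $\bar Y$, such that:

1. Each string is returned with probability at most $e\,2^{-\Lambda}$.
2. With probability at least $1-2\delta'$, either a string is returned or $|\bar Y-\nu|\le C\rho\Lambda^2\ln^{3/2}(2h/\delta')/h$.

The error here is of order $1/h$, instead of the usual $1/\sqrt h$. Hence $d$ failed attempts, each of length about $\sqrt T$, determine $A$ accurately enough for the rest of the game. The proof is in Appendix D.

## 7 Future Work

Two gaps remain. When $\sigma\ll1$, the term $C_{\mathcal A}\sqrt{3LT}$ of Theorem 1 can exceed our lower bound. For deterministic players against oblivious adversaries, our bounds leave the dependence on dimension between $d$ and $d^{3/2}$.

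## A Proof of Theorem 1 (Upper Bounds)

### A.1 Proof of Lemma 1

Note that $\ln(\det V_{T+1}/\lambda^d)\le L$. Theorem 2 and Lemmas 11 and 12 of Abbasi-Yadkori et al. (2011) therefore give three facts.

- With probability at least $1-\delta$, we have $\|(\hat A-A)x\|_\infty\le\beta\|x\|_{\bar V^{-1}}$ for all $x$ and all phases.
- $\sum_t\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2L$.
- Within a phase, $\|x\|^2_{\bar V^{-1}}\le2\|x\|^2_{V_t^{-1}}$.

The last two facts give the bound on $\sum_tw_t(x_t)^2$. The determinant doubles between phases, so there are at most $1+L/\ln2\le3L$ phases.

Let $\tilde x\in\mathcal Y(\alpha)$ and $a=(1+\alpha)\beta\|\tilde x\|_{\bar V^{-1}}$. Then $\hat A\tilde x+\beta\|\tilde x\|_{\bar V^{-1}}\mathbf 1\le b+a\mathbf 1$, so the scaling of $\tilde x$ satisfies $\gamma\ge b_{\min}/(b_{\min}+a)$. Hence
$$1-\gamma\le\min\{1,\gamma a/b_{\min}\}=w_t(\gamma\tilde x).$$
Since $f_t$ is $G$-Lipschitz, this completes (i).

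On the event in the first fact, $\mathcal Y(-1)\subseteq\mathcal Y\subseteq\mathcal Y(1)$ in every phase. Feasibility follows because $\mathcal Y$ is convex. Summing Definition 2 over the phases and applying Cauchy–Schwarz completes (ii). ∎

It remains to show that $\sum_t(f_t(x_t)-\tilde f_t)\le4GD\Delta T$.

### A.2 Rule D

Strong convexity and Lemma 1(i) give
$$f_t(\bar x_t)\le2^{-B}\sum_i\Big(f_t(x_{t,i})-\frac\mu2\|x_{t,i}-\bar x_t\|^2\Big)\le\tilde f_t+GD\max_i\phi_{t,i}.$$
A round with $\max_i\phi_{t,i}\le\Delta$ thus contributes at most $GD\Delta$.

In any other round, let $w=w_t(x_t)$. Then $w\ge\max_i\phi_{t,i}>\Delta$ and $\|x_t-\bar x_t\|/D\le\min\{1,\sqrt{2w/\bar\mu}\}$. This minimum is also at least $w$, because $w\le 1$ and $\bar\mu\le1$. Consequently,
$$f_t(x_t)-\tilde f_t\le2GD\min\{1,\sqrt{2w/\bar\mu}\}\le2GD\,w^2\min\{\Delta^{-2},\sqrt{2/\bar\mu}\,\Delta^{-3/2}\}.$$
The values $w^2$ sum to at most $Q$. By the choice of $\Delta$, these rounds contribute at most $2\sqrt2\,GD\Delta T$ in total. Every inequality holds for all $f_t$, so the adversary may be reactive. ∎

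### A.3 Rule R

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. These rounds determine $f_t$, the list, and whether a draw is made. Let $\mathcal D$ be the set of rounds with a draw, and let $Z_t=w_t(x_t)^2\mathbb 1\{t\in\mathcal D\}$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12\mathbb E_sZ_s-Z_s)$ is a supermartingale. With probability at least $1-\delta$, therefore,
$$\sum_{t\in\mathcal D}\bar w_t^2\le\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2\ln(1/\delta)\le2Q=J\Delta^2.$$
On this event $|\mathcal D|<J$, so the ration is never exhausted. Every $t\notin\mathcal D$ then has $\bar w_t\le\Delta$, and $f_t(\bar x_t)\le\tilde f_t+GD\Delta$ by convexity.

For $t\in\mathcal D$, we have $\mathbb E_tf_t(x_t)\le\tilde f_t+GD\bar w_t$. Also, $\sum_{t\in\mathcal D}\bar w_t\le\sqrt{2QT}\le\Delta T$. Finally, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,
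$$\sum_t\big(f_t(x_t)-\mathbb E_tf_t(x_t)\big)\le GD\sqrt{T\ln(1/\delta)/2}\le GD\Delta T.$$
The three contributions total at most $3GD\Delta T$. ∎

## B Proof of Theorem 2 (Lower Bound)

### B.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The set $K$ is closed and convex and contains $0$. Thus $h$ is convex with gradient $g+v-\Pi_K(v)$, which has norm at most $2$ on the unit ball. Also,
$$\mathbb E_ph=\|\bar u\|+\tfrac12\mathbb E_p\operatorname{dist}(u,K)^2\ge0.$$

For a light atom $u$, let $\ell_u=\log_2(1/p(u))\ge1$. The halfspace that $u$ contributes to $K$ shows that $\|u\|\le\tau\sqrt{\ell_u}+\operatorname{dist}(u,K)$. Hence $\psi(u)\le8\tau^2\ell_u+2\operatorname{dist}(u,K)^2$, and
$$W:=\sum_{u\text{ light}}p(u)\psi(u)\le8\tau^2H(p)+2\,\mathbb E_p\operatorname{dist}(u,K)^2.$$

At most one atom $u_0$ is not light, and it satisfies $\|u_0\|\le2\|\bar u\|+2\sum_{u\text{ light}}p(u)\|u\|$. The function $\varphi(a)=a(a+\tau)$ is convex and increasing for $a\ge0$, with $\varphi(0)=0$ and $\varphi(4a)\le16\varphi(a)$. Jensen's inequality gives
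$$\psi(u_0)\le8\varphi(\|\bar u\|)+8W\le16\|\bar u\|+8W.$$
Thus $\mathbb E_p\psi\le16\|\bar u\|+9W$, which implies the claim. ∎

*Proof of Lemma 3.* Let $c_0=(\ln2)/144$, and let $q\in(0,1)$ solve $q\ln(2e/q)=c_0s$. Put $\ell=\ln(2e/q)$ and $\zeta=c_2\sigma\sqrt\ell$. Define
$$P_{s,\nu}(0)=1-q,\qquad P_{s,\nu}(\pm\zeta)=\tfrac12(q\pm\nu/\zeta).$$
Since $c_0s=2e\,\ell e^{-\ell}\le2e\cdot e^{-\ell/2}$, we have $\ell\le2\ln(2eT/c_0)$. Taking $c_1$ small relative to $c_2$ therefore ensures
$$|\nu|\le\frac{c_0c_2\sigma s}{2\sqrt\ell}=\frac{q\zeta}2.$$
Both nonzero atoms then have probability at least $q/4$, which gives property 2.

A sample $\xi$ has mean $\nu$ and satisfies $\mathbb E\exp(\xi^2/(c_2\sigma)^2)\le1+2e$. Such a bound implies that $\xi-\nu$ is $Cc_2\sigma$-subgaussian (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Taking $c_2$ small gives property 1.

For property 3, use $\mathrm{KL}\le\chi^2\le2(\nu-\nu')^2/(\zeta^2q)$ and $\zeta^2q=c_0c_2^2\sigma^2s$. Finally, every mixture puts mass $1-q$ on zero. Its entropy is thus at most $q\ln(2e/q)=c_0s$ nats, which is property 4. ∎

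### B.2 The instances

Let $m=d-1$ and $\Delta=c_3\Delta_k$, where $c_3\le1/64$ is a small constant. In the reactive case, use $k=0$ in this definition. The assumption $\sigma\ge T^{-1/2}$ gives $\Delta_k\ge1/T$. Set
$$r=\min\Big\{1,\sqrt{\frac{\Delta}{64\bar\mu}}\Big\},\qquad\tau=\min\Big\{1,\sqrt{\frac{\ln(64/\Delta)}{2m}}\Big\}.$$
Note that $r\ge\Delta$.

**Actions and constraint.** The actions are $x=\frac D6(z,ru)$, with $z\in[0,2]$ and $u$ in the unit ball of $\mathbb R^m$. For $\|\theta\|<\Delta$, let
$$Ax=b\,(z-\theta^\top u).$$
Then $\|x\|\le D/2$, $\|A\|\le6\sqrt2\,b/D\le S$, and $Ax-b\le2b$. The last inequality gives the bound $GD/18$ stated after the theorem.

Draw $\theta$ with density proportional to $(1-\|\theta\|^2/\Delta^2)^{m/2}$. The variable $\|\theta\|^2/\Delta^2$ then has the $\mathrm{Beta}(m/2,m/2+1)$ law, so $\mathbb E\|\theta\|^2\ge\Delta^2/4$. It suffices to prove (1) on average over $\theta$, and all expectations below include this draw.

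**Feedback.** Let $s(u)=\max\{\|u\|/(\|u\|+\tau),\ 1/T\}$. Then
$$\|u\|\le2s(u),\qquad\frac{\|u\|^2}{s(u)}\le\psi(u),\qquad s(u)\le\frac{\psi(u)}{\tau^2}+\frac1T.\tag{2}$$
Draw $\xi_t\sim P_{s(u_t),\,\theta^\top u_t}$ and return $y_t=b(z_t-\xi_t)$. This distribution is defined when $c_3\le c_1/2$, because $|\theta^\top u|\le2\Delta s(u)$. Assumption 3 holds by Lemma 3.

**Costs.** Let
$$f_t(x)=\frac{GD}{36}\Big(-z+r\,h_t(u)+\frac{\bar\mu}2\big((z-1)^2+r^2\|u\|^2\big)\Big),$$
where $h_t$ is chosen according to three cases.

- *Case 1: the adversary is adaptive and $(k+1)\ln T\ge dT$.* Take $h_t=0$.
- *Case 2: the adversary is adaptive and $(k+1)\ln T<dT$.* Take $h_t$ from Lemma 2, applied to the conditional law $p_t$ of $u_t$ given $x_1,\dots,x_{t-1}$.
- *Case 3: the adversary is reactive.* Take $h_t(u)=u_t^\top u/\|u_t\|$, or $h_t=0$ if $u_t=0$.

In Case 2 the definition is inductive: the rules for $h_1,\dots,h_{t-1}$ determine the joint law of $x_1,\dots,x_t$. This law has finite support, since each symbol and each $\xi_s$ has finitely many possible values given the past, and these values do not depend on $\theta$. The law $p_t$ averages over $\theta$, so $h_t$ is a fixed function of the past actions.

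In all cases, $f_t$ is $\mu$-strongly convex and $\|\nabla f_t\|\le G(\sqrt5+\sqrt2)/6\le G$.

The transcript $\mathcal T=(\omega_t,\xi_t)_{t\le T}$ determines all actions and costs. Define
$$\hat\theta=\mathbb E[\theta\mid\mathcal T],\qquad\eta^2=\frac{\mathbb E\|\hat\theta\|^2}{\Delta^2}\le1,\qquad\Psi=\mathbb E\sum_t\psi(u_t),\qquad P=\mathbb E\sum_th_t(u_t)\ge0.$$
Here $\eta$ measures what the player learns, $\Psi$ how much it explores, and $P$ how much it pays.

### B.3 Learning requires exploration

Suppose a density equals $\exp(-m\|\theta\|^2/(2\Delta^2))$ times a log-concave function. Its covariance is then at most $(\Delta^2/m)I$ (Brascamp and Lieb, 1976). Applying this to its exponential tilts also gives
$$\mathbb E\exp\big(v^\top(\theta-\mathbb E\theta)\big)\le\exp\big(\Delta^2\|v\|^2/(2m)\big)\quad\text{for all }v.\tag{3}$$
The prior has this form, as one sees by expanding $-\ln(1-\|\theta\|^2/\Delta^2)$ in a power series. So does every posterior, because the likelihood is a product of positive affine functions of $\theta$.

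Let $\mathcal G_t=(\omega_{\le t},\xi_{<t})$ and $\hat\theta_t=\mathbb E[\theta\mid\mathcal G_t]$. A new symbol carries no information about $\theta$ given the past. The chain rule, Lemma 3, the covariance bound and (2) give
$$I(\theta;\mathcal T)=\sum_tI(\theta;\xi_t\mid\mathcal G_t)\le\sum_t\mathbb E\,\frac{C_1\big(u_t^\top(\theta-\hat\theta_t)\big)^2}{\sigma^2s(u_t)}\le\frac{C_1\Delta^2}{m\sigma^2}\Psi.$$

Next apply the Donsker–Varadhan inequality and (3) to the prior, which has mean zero. For every $v$,
$$v^\top\hat\theta\le\mathrm{KL}(\text{posterior}\,\|\,\text{prior})+\Delta^2\|v\|^2/(2m).$$
Taking $v=m\hat\theta/\Delta^2$ and averaging gives $\eta^2\le2I(\theta;\mathcal T)/m$. Since $m\ge d/2$, we obtain
$$\eta^2\le8C_1\Delta^2\Psi/\Gamma^2.\tag{4}$$

### B.4 Low regret requires learning

We compare the player with the feasible point
$$u^\circ=\frac{\theta-\hat\theta}{2\Delta},\qquad z^\circ=1+\theta^\top u^\circ.$$
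We first claim that $\mathbb Eh_t(u^\circ)\le\Delta/64$. Since $\mathbb E[u^\circ\mid\mathcal T]=0$, the linear part of $h_t$ contributes zero. Only the distance term of Case 2 remains, and it is at most $\frac12\mathbb 1\{u^\circ\notin K_t\}$, where $K_t$ is the set from Lemma 2.

If $\tau=1$, then $K_t$ contains the unit ball. Otherwise, apply (3) to the posterior. For every unit vector $v$ determined by $\mathcal T$ and every $a\ge0$, it gives $\Pr(v^\top u^\circ>a\mid\mathcal T)\le e^{-2ma^2}$. The halfspace of a light atom of mass $p$ is therefore violated with probability at most
$$(\Delta/64)^{\log_2(1/p)}=p\,(\Delta/32)^{\log_2(1/p)}\le p\Delta/32.$$
Summing over the atoms proves the claim.

Let $\Xi$ be the left side of (1) divided by $GD/36$. In these units, the quadratic part of the cost is nonnegative for the player and at most $\bar\mu r^2\le\Delta/64$ for the comparator. The terms $z_t$ cancel between regret and violation, leaving
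$$\Xi\ge T\,\mathbb E\,\theta^\top u^\circ-\sum_t\mathbb E\,\theta^\top u_t+rP-\frac{\Delta T}{32}.$$
Now
$$\mathbb E\,\theta^\top u^\circ=\frac{\mathbb E\|\theta\|^2-\mathbb E\|\hat\theta\|^2}{2\Delta}\ge\Delta\Big(\frac18-\frac{\eta^2}2\Big),\qquad\mathbb E\,\theta^\top u_t=\mathbb E\,\hat\theta^\top u_t\le\Delta\eta.$$
Using $\eta^2\le\eta$, we conclude that
$$\Xi\ge\Delta T\Big(\frac3{32}-\frac32\eta\Big)+rP.\tag{5}$$

### B.5 Completing the proof

If $\eta\le1/32$, then (5) gives $\Xi\ge3\Delta T/64$, as required. Suppose instead that $\eta>1/32$. By (4), $\Psi\ge c_4\Gamma^2/\Delta^2$, where $c_4$ does not depend on $c_3$.

In Case 1, $\Delta\le c_3\Gamma/\sqrt T$. For small $c_3$, this contradicts $\Psi\le2T$.

In Case 3, $\psi(u_t)\le2\|u_t\|$, so $P\ge\Psi/2$.

In Case 2, the entropy chain rule, Lemma 3 and (2) give
$$\sum_t\mathbb EH(p_t)\le H(x_1,\dots,x_T)\le H(\mathcal T)\le k+\frac1{144}\mathbb E\sum_ts(u_t)\le k+1+\frac{\Psi}{144\tau^2}.$$
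Summing Lemma 2 over the rounds yields $\Psi\le72P+72\tau^2(k+1)+\Psi/2$. Hence
$$\Psi\le144\big(P+\tau^2(k+1)\big).\tag{6}$$
Since $c_3/T\le\Delta\le c_3\Gamma\sqrt{d/((k+1)\ln T)}$, we also have
$$\tau^2(k+1)\le\big(1+\ln(64/c_3)\big)\frac{(k+1)\ln T}{d}\le c_3^2\big(1+\ln(64/c_3)\big)\frac{\Gamma^2}{\Delta^2}.$$

For small $c_3$, both remaining cases thus give $P\ge c_4\Gamma^2/(288\Delta^2)$. The third and fourth entries of $\Delta_k$ imply
$$r\,\Gamma^2/\Delta^2\ge\Delta T\min\{c_3^{-3},\ c_3^{-5/2}/8\}.$$
Therefore $rP\ge2\Delta T$ for small $c_3$, and (5) gives $\Xi\ge\Delta T/2$. ∎

### B.6 Two variants

**Linear costs.** For $k=\mu=0$, take $\tau=1$, so that $h_t$ is linear on the unit ball. The term $\tau^2(k+1)$ in (6) equals $1$, which is at most $c_3^2\Gamma^2/\Delta^2$ because $\Delta\le c_3\sigma$. The rest of the proof is unchanged.

**Gaussian noise.** Suppose that the adversary sees past feedback, and that the bit budget holds against such adversaries. Take $\xi_t\sim N(\theta^\top u_t,\sigma^2)$, and let $p_t$ be the law of $u_t$ given $(x_{<t},y_{<t})$. This law has finite support. The likelihood is log-concave and the KL bound still holds, so (4) and (5) remain valid.

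For (6), put $\Phi_t=H(\omega_{\le t}\mid x_{\le t},y_{\le t})\ge0$. Then
$$H(x_t\mid x_{<t},y_{<t})+\Phi_t\le H(\omega_{\le t}\mid x_{<t},y_{<t})=\Phi_{t-1}+\mathbb EH(\pi_t).$$
Telescoping gives $\sum_t\mathbb EH(p_t)\le k$, and (6) follows from Lemma 2.

## C Proofs of Corollary 1 and Proposition 1

*Corollary 1.* For the lower bounds, apply Theorem 2, adding noiseless zero rows if $n>1$. Since $\sigma\ge1$, the quantity $\Delta_kT$ is within a factor $O(\sqrt{\ln T})$ of the stated minimum. It is also at least $\sqrt T$, which absorbs the term $GD/18$. For the reactive case, note that the last entry of $\Delta_0$ is at least its second entry.

For the upper bounds, always playing $0$ gives regret at most $GDT$. This suffices if $\Gamma^2>T$. Otherwise, use Theorem 1 with the net algorithm and $\delta=1/(3T)$. Then $Q=\tilde O(\Gamma^2)$ and $C_{\mathcal A}\sqrt{3LT}=\tilde O(GD\Gamma\sqrt T)$, and $\Gamma\sqrt T$ is at most every entry of the minimum. The failure event adds at most $GD$ to the expected regret.

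Rule D gives the second and third entries. Rule R gives the fourth when $k\ge B$. When $k<B=O(d\ln T)$, the fourth entry is at least $cT/\sqrt{\ln T}$, so playing $0$ matches it. ∎

*Proposition 1.* Such a player uses $k=T\log_2M$ bits, so $k+1\le T\log_2(2M)$. When $T\ge\Gamma^2d^3$, every entry of $\Delta_k$ is at least $\Gamma\sqrt{d/(T\ln T\log_2(2M))}$. Now apply Theorem 2. ∎

## D Proof of Theorem 3 (Oblivious Adversaries)

### D.1 Proof of Lemma 4

For $s\le h$, let
$$W_s=Y_{2s}-Y_{2s-1}=e_{2s}-e_{2s-1},\qquad W_s'=e_{2s}+e_{2s-1}.$$
With respect to the history of completed pairs, both are conditionally $\sqrt2\rho$-subgaussian martingale differences. They have equal conditional variances, because $e_{2s}e_{2s-1}$ has conditional mean zero.

Choose $\varrho=C\rho\sqrt{\ln(2h/\delta')}$ large enough for two standard subgaussian bounds to hold:

- After any stopping time, the largest remaining $W_s^2$ has conditional mean at most $\varrho^2$.
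- The event $\mathcal E$ that all $|W_s|$ and $|W_s'|$ are at most $\varrho$ has probability at least $1-\delta'$.

The procedure adds the $W_s$ to a counter that starts at zero. Whenever the absolute value of the counter is at least $\Lambda\varrho$, it records the sign and resets the counter. It returns the first $\Lambda$ signs if there are that many, and returns $\bar Y$ otherwise.

**Property 1.** Condition on the history at a reset. Let $p$ be the probability that another sign is recorded and that it is positive. Stop the counter at the next record or at time $h$, whichever comes first. Its mean is zero and its expected overshoot is at most $\varrho$, so
$$0\ge p\Lambda\varrho-(1-p)\Lambda\varrho-\varrho.$$
Thus $p\le\frac12(1+1/\Lambda)$, and the same bound holds for a negative sign. Multiplying $\Lambda$ such bounds proves property 1.

**Property 2.** Let $Z$ and $Z'$ be the partial sums of $W$ and $W'$, and let $U=2\Lambda^2\varrho$. Split time into epochs. An epoch ends as soon as $Z$ has moved by more than $2U$ from its value at the start of the epoch, or $Z'$ has moved by at least $6U$, or time $h$ is reached. Call the epoch *long* if the second condition holds at its end.

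Let $X$ and $X'$ be the changes of $Z$ and $Z'$ over an epoch. Conditionally on its start, optional stopping gives
$$\mathbb E(X')^2=\mathbb EX^2\le(2U+\varrho)^2\le9U^2.$$
Each epoch is therefore long with conditional probability at most $1/4$. With $j=\lceil\ln(1/\delta')\rceil$, the probability that the first $j$ epochs exist and are all long is at most $\delta'$.

Exclude that event, and suppose that $\mathcal E$ holds and no string is returned. Then $|Z_s|\le\Lambda(\Lambda+1)\varrho\le U$ for all $s$, so every epoch that ends before time $h$ is long. Hence there are at most $j$ epochs, and each moves $Z'$ by at most $7U$. It follows that
$$|\bar Y-\nu|=\frac{|Z_h'|}{2h}\le\frac{7\Lambda^2\varrho j}{h}.\qquad∎$$

### D.2 The player

Choose a basis $v_1,\dots,v_{d'}\in\mathcal X$ of the span of $\mathcal X$ with maximal absolute determinant. By Cramer's rule, every point of $\mathcal X$ has coordinates in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch and Kleinberg (2008). With $a=\min\{1,b_{\min}/(SD)\}$, the *probes* $av_l$ are feasible for every admissible $A$.

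Use the list algorithm of Section 5. Let $K$ be the least even integer with $K\ge\ln(enT^2/\delta)$, and set
$$\Lambda=KB,\qquad h=\lceil\sqrt T\rceil,\qquad\delta'=\delta/(nT).$$

Before each phase, the player performs *tests*. A test plays an unresolved probe $2h$ times and applies Lemma 4 to each of the $n$ feedback coordinates. Test rounds are omitted from $V_t$ and $\hat A$, and are not shown to $\mathcal A$.

- **If some coordinate returns a string,** the first such string seeds the next phase. Read it as a polynomial of degree less than $K$ over $\mathbb F_{2^B}$. In the $s$th round of the phase, play the candidate indexed by the value of this polynomial at the $s$th field element.
- **Otherwise,** mark the probe as resolved, store its $n$ sample means, and test another probe.

If all probes become resolved, their means define a linear estimate $\check A$ of $A$ on $\mathcal X$. Let $\chi$ be $d/a$ times the error bound in Lemma 4. For all remaining rounds, run online gradient descent on $\{x\in\mathcal X:\check Ax\le b+\chi\mathbf 1\}$, and play its iterates multiplied by $b_{\min}/(b_{\min}+2\chi)$.

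### D.3 Completing the proof

We bound the regret of each kind of round against any $x\in\mathcal Y$.

**Tests.** There are at most $3L+d+1$ tests. Their actions are feasible, and their total regret is $\tilde O(GDd\sqrt T)$.

**Phases.** Condition on the history at the start of a test. If this test seeds a phase, then the starting time and the estimates of that phase are already determined. Since the costs are fixed, so are all its lists, which we extend to time $T$ as though the phase never ended.

Let $X_s$ be the sum of $f_t(\tilde x_{t,i_t})-\tilde f_t$ over the first $s$ of these rounds, where the $i_t$ are the indices given by the seed. Call a seed *bad* if $X_s>eGD\sqrt{Ks}$ for some $s$.

For a uniform seed, the indices are uniform and $K$-wise independent. Thus $\mathbb EX_s^K$ has the same value as under full independence, which is at most $(GD\sqrt{Ks})^K$ by Hoeffding's inequality. Markov's inequality and a union bound show that at most a fraction $Te^{-K}$ of the seeds are bad.

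By Lemma 4, the test returns a bad seed with probability at most $enTe^{-K}\le\delta/T$. With probability at least $1-\delta$, no phase has a bad seed. Lemma 1 applies to the phase rounds, by treating the regressors of all other rounds as zero. Outside a further event of probability $\delta$, the phase actions are therefore feasible and have regret at most
$$GD\sqrt{QT}+eGD\sqrt{3KLT}+C_{\mathcal A}\sqrt{3LT}=\tilde O\big(GD\sqrt d\,(1+\Gamma)\sqrt T\big).$$

**Final rounds.** With probability at least $1-2\delta$, every stored mean satisfies the bound in Lemma 4. Then $\|(\check A-A)x\|_\infty\le\chi$ on $\mathcal X$. The set used for gradient descent contains $\mathcal Y$, and its points satisfy $Ax\le b+2\chi\mathbf 1$. The scaled iterates are therefore feasible, with regret at most
$$O(GD\sqrt T)+\frac{2GDT\chi}{b_{\min}}=\tilde O\big(GD(1+\Gamma/a)\sqrt T\big).$$

Adding the three bounds and using $1/a\le1+SD/b_{\min}$ proves the theorem. ∎
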